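# A Universal Locally Private Collection for Acyclic Foreign-Key Databases with Bounded Fan-in

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tables collected by independent services under local differential privacy (LDP) can be joined on a public user id. We study what can be learned when tuples also contain *private* foreign keys that point to other owners' private tuples. We assume a fixed acyclic schema with finite attribute domains, $\Theta(n)$ entities of each type, a bounded number of references to each entity, and pure privacy with fixed $\epsilon$.

In this setting, one query-independent mechanism is universal. It releases a noisy histogram of what entities see within $r$ foreign-key steps. From this histogram, the transcript of any $r$-round protocol on a randomly relabeled database can be simulated with $O(1)$ Kullback–Leibler divergence in total. Suppose some $r$-round protocol answers a real-valued query with failure probability $\beta$, and neither the query nor the error guarantee depends on the names of the ids. Then the histogram gives the same guarantee on every instance, with failure probability $O(\beta^{c})$ for a constant $c>0$. We also obtain a dichotomy. For every connected join count without self-joins, the optimal $r$-round error is $\Theta(\sqrt n)$ or $\Theta(n)$, according to a simple depth condition.

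## 1. INTRODUCTION

Xu, Ding, Wang and Zhou [22] study several services that collect tuples about the same users, each with its own local randomizer. They define user-level LDP (uLDP), which protects all of a user's tuples together. They design a single collection, fixed before any query is known, that supports aggregates over joins on the public user id.

Most schemas contain other keys as well. A transaction names a product, and a product names a supplier. These references are sensitive, and so are the tuples they point to. For star schemas, [22, Section 8.2] suggests reporting tuples for every user–product pair and leaves better solutions open. This raises two general questions: *which queries can be answered over private foreign keys*, and *can one collection serve all of them?*

**Example 1.1** (Marketplace)**.** Users hold tuples `Purchase(UID, PID)` and `Review(UID, PID)`. The owner of each product holds a tuple `Product(PID, Country)`. The first column of each table identifies the owner, and everything else is private. Consider three queries:

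- J1 counts users who have both a purchase and a review.
- J2 counts purchases of products from a given country.
- J3 counts purchase–review pairs that name the same product.

Suppose each product is bought and reviewed at most once. A trusted curator can then answer all three with constant error. Under uLDP, J1 has error $\Theta(\sqrt n)$ in one round. J2 has error $\Theta(n)$ in one round and $\Theta(\sqrt n)$ in two. J3 has error $\Theta(n)$ in any number of rounds.

**Challenge I (arbitrary databases).** A lower bound for one query can use a convenient hard distribution. Universality must hold for every database, including one that forms a single large connected structure. The only randomness available in such an input is the assignment of names to entities, and this makes the owners' records dependent.

**Challenge II (constant precision).** A transcript can carry $\Theta(n)$ bits about that assignment, gathered over any number of adaptive rounds. We must account for its log-likelihood up to an additive constant.

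### Contributions and Solution Overview

The *$r$-view* of an entity is the part of the database reached from it in $r$ foreign-key steps, with names erased. Our mechanism $\mathsf{VIEW}_r$ estimates the vector $f_r(D)$ of view frequencies. Each service sends $O(1)$ bits per owner, and different services share no private information. All results below use the assumptions in the abstract.

• *Universality (Theorem 10).* Any $r$-round protocol, run on a randomly relabeled database, can be simulated from the output of $\mathsf{VIEW}_r$ with bounded divergence. The bound depends on neither $n$ nor $r$.

• *Distinguishability (Theorem 11).* Random relabelings of $D$ and $D'$ can be distinguished in $r$ rounds with vanishing error exactly when $n\|f_r(D)-f_r(D')\|^2\to\infty$. This quantity also gives the order of the error exponent.

• *Instance optimality (Theorem 12).* For every real-valued label-invariant query, $\mathsf{VIEW}_r$ matches any label-invariant error guarantee of any $r$-round protocol. The failure probability changes from $\beta$ to $O(\beta^c)$.

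• *Join dichotomy (Theorem 13).* We determine the order of the optimal error for every connected self-join-free join count and every $r$. Among these, the joins on a common owner id, as studied in [22], are exactly those with sublinear error in one round.

**Overview of the proof.** The simulator draws each message from a prediction based on view frequencies and earlier messages. The probability of the resulting transcript on a real database is a nested permanent, with one matrix per entity type. We show that these matrices are nearly doubly stochastic after normalization. The van der Waerden inequality then bounds the probability from below.

**Organization.** Section 2 defines the model, and Section 3 gives the mechanism. Section 4 constructs the simulator, and Section 5 bounds its divergence. Section 6 derives the four theorems. Sections 7–8 discuss limitations and related work.

## 2. PRELIMINARIES

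### 2.1 Data Model and Analysis Tasks

A schema has entity types $1,\dots,d$ and finitely many tables. Type $j$ has a public set $U_j$ of ids, which we also call *owners*. Each table has a key type $j$, a finite attribute domain, and a list of foreign-key columns. Each such column refers to a type smaller than $j$, so the schema is acyclic. Let $\ell$ be the largest number of types on a chain of references.

An owner has at most one tuple in each table keyed by its type. A bounded list of transactions is represented by several copies of a table. The *record* $D_u$ consists of all tuples of $u$, including which are absent. The empty record is $\bot$.

Fix $\Delta\ge1$ and assume $n\le n_j:=|U_j|\le\Delta n$. A database is *admissible* if its fan-in is at most $\Delta$, meaning that each id occurs at most $\Delta$ times in each foreign-key column.

A *relabeling* is a type-preserving permutation $\sigma$ of the ids. In $\sigma D$, owner $\sigma(v)$ holds $\sigma D_v$, which is $D_v$ with its foreign keys renamed. A function $F$ is *label-invariant* if $F(\sigma D)=F(D)$ for all $\sigma$. This covers aggregate queries that only compare ids with one another for equality and do not output them.

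A *join* $\mathsf J$ is a set of atoms $\mathsf T(x;y_1,\dots,y_m)$, each with a satisfiable predicate on the attribute. Here $x$ is the atom's key variable and the $y_i$ fill its foreign-key columns. Let $\mathsf{COUNT}_{\mathsf J}(D)$ be the number of assignments of ids to variables that satisfy all atoms.

Draw the arcs $x\to y_i$ for every atom. The join is *connected* if this graph is weakly connected. Its *depth* is the least $r$ such that some variable, the *root*, reaches every key variable in at most $r-1$ steps. If no root exists, the depth is $\infty$. The joins J1, J2 and J3 have depths $1$, $2$ and $\infty$.

### 2.2 User-level Privacy with Interaction

**Definition 1** ($r$-round $\epsilon$-uLDP)**.** In round $s=1,\dots,r$, an owner $u$ with record $z$ sends a message $Y_u^s$ from a countable set, with law $\mathcal R_u^s(\cdot\mid z)$. This law may depend on public coins and on all earlier rounds. Given these, owners act independently. For all coins, all possible transcripts, and all $u,s,z,z'$, we require

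$$\prod_{t\le s}\mathcal R_u^t(Y_u^t\mid z)\le e^\epsilon\prod_{t\le s}\mathcal R_u^t(Y_u^t\mid z').$$

Transcript probabilities factor over owners, so this is ordinary $\epsilon$-differential privacy for the replacement of one record. Privacy must hold on all databases, while accuracy is required only on admissible ones. Silence is a possible message, so unrestricted $r$ covers finite fully interactive protocols [15]. The definition lets an owner's services pool their tuples, although our mechanism does not do so.

For a given protocol, $P_D$ denotes the law of the transcript, including the coins, on a uniformly random relabeling of $D$.

### 2.3 Views

Distances between ids are measured along foreign keys. The *$r$-view* of $v$ is the database, rooted at $v$, on the ids within distance $r$ of $v$. Ids at distance less than $r$ keep their records, and those at distance $r$ receive $\bot$. Views are taken up to isomorphism.

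For each type $j$, the vector $f_r(D)$ lists the fraction of $U_j$ having each view. For $r\ge\ell$, the view contains everything reachable from $v$. We call it the *full view* $H(v)$. In particular, $f_r=f_\ell$ for $r\ge\ell$.

**Notations.** A view has at most $c_0$ ids, where $c_0$ depends only on the schema. We assume $n\ge8c_0$. The letters $c,C$ denote positive constants that depend only on the schema, $\Delta$ and $\epsilon$, and on $\mathsf J$ when a join is fixed. They may change between occurrences. There are at most $C$ views. In an admissible database, each id is reachable from at most $C$ ids. We write $\operatorname{avg}$ for a uniform average and use the Euclidean norm on frequency vectors.

We use two standard inequalities [2] for a function $X$ of independent variables:

- *Efron–Stein:* $\operatorname{Var}X\le\sum_i\mathbf E(X-\mathbf E_iX)^2$, where $\mathbf E_i$ averages over the $i$-th variable.
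- *Bounded differences:* if each of $N$ variables can change $X$ by at most $a$, then $\Pr[|X-\mathbf EX|\ge t]\le2e^{-2t^2/(Na^2)}$.

## 3. COLLECTING VIEW FREQUENCIES

### 3.1 Building Block: Rooted Joins

We pass messages up a tree, as in join evaluation [23] and private pattern counting [13]. Equalities outside the tree are checked with random signs, as in join sketches [1, 6].

**Lemma 2.** A join of depth at most $r$ has an $r$-round $\epsilon$-uLDP protocol whose estimate of the count is unbiased. On admissible databases, its error is at least $t$ with probability at most $2e^{-ct^2/n}$.

**Proof:** Let $x$ be the root and $b$ the number of atoms, and put $\rho=\tanh(\epsilon/(2b))$. For every variable $y\ne x$, choose a column containing $y$ that lies on a shortest path from $x$. Call these the *tree columns*. Give each remaining foreign-key column $e$ of each atom an independent, public, uniformly random function $h_e$ from ids to $\{\pm1\}$.

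For each atom $\alpha$, every owner $u$ of its key type will release a bit $Z_{\alpha,u}\in\{\pm1\}$. Define

$$B_y(u)=\prod_{\text{non-tree }e\text{ containing }y}h_e(u)\prod_{\alpha\text{ keyed by }y}Z_{\alpha,u}.$$

Suppose the key variable of $\alpha$ is at distance $i$ from $x$. Then $Z_{\alpha,u}$ is released in round $r-i$. Its mean is $0$ if the tuple of $u$ is absent or fails the predicate. Otherwise its mean is

$$\rho\prod_{\text{non-tree }e\text{ of }\alpha}h_e(u_e)\prod_{\text{tree }e\text{ of }\alpha}B_{y_e}(u_e),$$

where $y_e$ is the variable in column $e$ and $u_e$ is the tuple's value there. This expression uses only earlier rounds. Each bit has likelihood ratio at most $(1+\rho)/(1-\rho)=e^{\epsilon/b}$, so the protocol is $\epsilon$-uLDP.

The estimate is $\rho^{-b}\sum_uB_x(u)$. Starting from $x=u$, follow the tree columns to assign all variables. Given the $h_e$, disjoint subtrees use independent coins. By induction up the tree, the conditional mean of $B_x(u)$ is zero if a required tuple is missing or fails its predicate. Otherwise it is

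$$\rho^b\prod_{\text{non-tree }e}h_e(\text{value in column }e)\,h_e(\text{value of }y_e).$$

Averaging over $h_e$ turns each factor into the required equality test. The estimate is therefore unbiased.

The coins and signs attached to one id affect at most $C$ terms $B_x(u)$. Bounded differences gives the tail bound. □

### 3.2 The Mechanism $\mathsf{VIEW}_r$

**Lemma 3.** There is an $\epsilon$-uLDP mechanism $\mathsf{VIEW}_r$ with $\min(r,\ell)$ rounds and $O(1)$ bits per owner whose output $\hat f$ satisfies, on every admissible $D$,

$$\Pr[\|\hat f-f_r(D)\|\ge t]\le Ce^{-cnt^2}.$$

**Proof:** We may assume $r\le\ell$. A *path* from $v$ is specified by a sequence of foreign-key columns. Knowing the $r$-view of $v$ is equivalent to knowing which of the following finitely many conditions hold:

- A given path of length less than $r$ exists, and its endpoint has a tuple with a given attribute in a given table.
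- Two given paths of length at most $r$ exist and have the same endpoint.

The indicator of a view is a product of such conditions and their complements. Expanding the complements gives a linear combination of conjunctions of conditions. The number of ids satisfying a nonempty conjunction is a join count of depth at most $r$, because the root determines all other variables. The empty conjunction gives the public number $n_j$.

Run Lemma 2 on all these joins in parallel, splitting $\epsilon$ evenly, and apply a union bound. □

## 4. SIMULATING A PROTOCOL

Throughout Sections 4–5, fix an $r$-round $\epsilon$-uLDP protocol and its public coins. Also fix a vector $p$ that gives a probability distribution on $r$-views for each type. It need not come from a database. We construct a law $Q_p$ on transcripts.

### 4.1 The Simulator

In round $s$, the simulator draws the messages $Y_u^s$ independently, from laws $q_u^s$ determined by the earlier rounds. For every record $z$, it maintains

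$$k_u^s(z)=\frac{\mathcal R_u^s(Y_u^s\mid z)}{q_u^s(Y_u^s)},\qquad \eta_u^s(z)=\prod_{t\le s}k_u^t(z).$$

Thus $\eta_u^0=1$. We write $\eta_u=\eta_u^r$.

Let $H$ be a view with root $o$, and let $\varphi$ be a uniformly random type-preserving injection of its ids into the owners. For an id $w$ of $H$, abbreviate

$$\eta^s[w]=\eta^s_{\varphi(w)}(\varphi H_w),\qquad k^s[w]=k^s_{\varphi(w)}(\varphi H_w).$$

For a function $g$ on records of type $j$, define the positive linear functional

$$\pi_j^s(g)=\sum_{H\text{ of type }j}p_H\,\mathbf E_\varphi\Big[g(\varphi H_o)\prod_{w\ne o}\eta^s[w]\Big].$$

Call $u\in U_j$ *regular* in round $s$ if $e^{-\epsilon}/4\le\eta_u^{s-1}(\bot)\le4e^\epsilon$. The simulator uses

$$q_u^s(y)=\begin{cases}\pi_j^{s-1}\big(\eta_u^{s-1}\,\mathcal R_u^s(y\mid\cdot)\big)\big/\pi_j^{s-1}(\eta_u^{s-1})&\text{if $u$ is regular,}\\ \mathcal R_u^s(y\mid\bot)&\text{otherwise.}\end{cases}\tag{1}$$

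In this section, $\mathbf E$ without a subscript refers to $Q_p$.

**Lemma 4.** The following hold.

(a) All values $k_u^s(z)$ and $\eta_u^s(z)$ lie in $[c,C]$.

(b) For distinct owners $u_i$ and fixed records $z_i$, $\mathbf E\prod_i\eta_{u_i}(z_i)=1$.

(c) For all $u$ and $z$, $\sum_s\mathbf E(k_u^s(z)-1)^2\le C$.

**Proof:** Privacy gives $\eta_u^s(z)\le e^\epsilon\eta_u^s(z')$, and hence $k_u^s(z)\le e^{2\epsilon}k_u^s(z')$. The law $q_u^s$ is a mixture of the laws $\mathcal R_u^s(\cdot\mid z)$, which have a common support. So $1$ is a weighted average of the values $k_u^s(z)$, and these lie in $[e^{-2\epsilon},e^{2\epsilon}]$. Once $u$ is irregular, $\eta_u^s(\bot)$ never changes again. This proves (a).

Given the past, the factors $k_{u_i}^s(z_i)$ are independent with mean one, which proves (b). In particular, $\eta_u^s(z)$ is a bounded martingale. Its increments are $\eta_u^{s-1}(z)(k_u^s(z)-1)$, so their orthogonality and (a) give (c). □

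### 4.2 Averaging over Unspecified Owners

The next lemma says that a round has little effect through owners whose names are averaged out.

**Lemma 5.** Let $I$ be a set of ids in a view $H$, and fix the restriction $\varphi_I$. For each extension $\varphi$, let $W(\varphi)$ be determined by the rounds before $s$ and the round-$s$ messages of $\varphi(I)$, with $|W|\le C$. Put

$$X=\mathbf E_\varphi\Big[W\cdot\Big(\prod_{w\notin I}k^s[w]-1\Big)\,\Big|\,\varphi_I\Big].$$

Then $X$ has mean zero given the rounds before $s$, and

$$\mathbf EX^2\le\frac Cn\sum_{w\notin I}\mathbf E\,\mathbf E_\varphi\big[(k^s[w]-1)^2\mid\varphi_I\big].$$

**Proof:** Condition on the messages that determine $W$. The other round-$s$ messages remain independent. For each $\varphi$, the product involves distinct owners outside $\varphi(I)$, so it has mean one.

Let $\mathbf E_u$ average over the message of an owner $u\notin\varphi(I)$. Then

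$$X-\mathbf E_uX=\sum_{w\notin I}\mathbf E_\varphi\Big[\mathbf 1_{\varphi(w)=u}\,W\,(k^s[w]-1)\prod_{w'\notin I\cup\{w\}}k^s[w']\,\Big|\,\varphi_I\Big].$$

The event $\varphi(w)=u$ has probability at most $C/n$. By Cauchy–Schwarz, the square of this expression is at most

$$\frac Cn\sum_{w\notin I}\mathbf E_\varphi\big[\mathbf 1_{\varphi(w)=u}(k^s[w]-1)^2\mid\varphi_I\big].$$

Sum over $u$ and apply Efron–Stein. □

### 4.3 Balance

Define the weight of placing the root of $H$ at $u$ by

$$m_H(u)=\mathbf E_\varphi\Big[\prod_w\eta^r[w]\,\Big|\,\varphi(o)=u\Big].$$

Fix an admissible $D$ and set

$$\delta^2=1/n+\|p-f_r(D)\|^2 .$$

**Lemma 6.** For every $u\in U_j$, $\ \mathbf E\big(\operatorname{avg}_{v\in U_j}m_{H(v)}(u)-1\big)^2\le C\delta^2$.

**Proof:** *Step 1: balance under $p$.* Let $b^s=\pi_j^s(\eta_u^s)$. All non-root ids of a view have smaller type than the root. Hence $b^r=\sum_Hp_Hm_H(u)$.

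If $u$ is regular in round $s$, then (1) gives $\pi_j^{s-1}(\eta_u^s)=b^{s-1}$. So, for as long as $u$ has been regular, $b^s$ equals

$$\tilde b^s=1+\sum_{t\le s}(\pi_j^t-\pi_j^{t-1})(\eta_u^t).$$

Each summand is an average over $H$ of the variables in Lemma 5, with $I=\{o\}$ and $W=\eta^t[o]\prod_{w\ne o}\eta^{t-1}[w]$. By Lemmas 5 and 4(c), $\tilde b^s$ is a martingale with $\mathbf E(\tilde b^r-1)^2\le C/n$. Dropping the factor $\eta^t[o]$ gives the same conclusion for $\pi_j^s(1)$.

By Kolmogorov's maximal inequality, both martingales stay in $[1/2,2]$ with probability at least $1-C/n$. On this event, $u$ is always regular. Indeed, if it is regular through round $s$, then $b^s/\pi_j^s(1)\in[1/4,4]$. This ratio is a weighted average of $\eta_u^s$, so it is within a factor $e^\epsilon$ of $\eta_u^s(\bot)$.

Since $b^r$ is always bounded, we obtain

$$\mathbf E\Big(\sum_Hp_Hm_H(u)-1\Big)^2\le C/n.\tag{2}$$

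*Step 2: only the $r$-view matters.* Let $H$ be any view, and let $|w|$ be the distance of $w$ from its root. For $0\le i\le r$, put

$$G_i=\prod_w\eta^{\,r-\min(|w|,\,i)}[w].$$

Fix $i<r$, and let $s=r-i$ and $I=\{w:|w|\le i\}$. Then

$$G_i-G_{i+1}=\prod_{|w|<i}\eta^{r-|w|}[w]\cdot W\cdot\Big(\prod_{w\notin I}k^s[w]-1\Big),\qquad W=\prod_{|w|=i}\eta^s[w]\prod_{|w|>i}\eta^{s-1}[w].$$

The first product may depend on later rounds. However, it is bounded and depends on $\varphi$ only through $\varphi_I$, so it can be taken outside $\mathbf E_\varphi[\,\cdot\mid\varphi_I]$. The factor $W$ satisfies the hypothesis of Lemma 5. Thus $\mathbf E_\varphi[G_i-G_{i+1}\mid\varphi_I]$ has second moment at most $C/n$. This bound survives averaging over $\varphi_I$ with $\varphi(o)=u$.

The difference $G_i-G_{i+1}$ is zero for $i\ge\ell$. Summing over $i$ gives

$$\mathbf E\big(m_H(u)-\mathbf E_\varphi[G_r\mid\varphi(o)=u]\big)^2\le C/n.$$

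The product $G_r$ involves only records at distance less than $r$. So the subtracted term is the same for $H$ and for its $r$-view $H'$. It follows that $\mathbf E(m_H(u)-m_{H'}(u))^2\le C/n$.

*Step 3.* By Step 2, we may replace each $H(v)$ by its $r$-view, at a cost of $C/\sqrt n$ in $L^2$. Replacing the resulting frequencies $f_r(D)$ by $p$ costs at most $C\|p-f_r(D)\|$. Now apply (2). □

## 5. COMPARING SIMULATED AND REAL TRANSCRIPTS

### 5.1 Building Block: Weighted Permutations

Let $A$ be an $m\times m$ matrix with entries in $[1/B,B]$, where $B\le C$ and $n\le m\le\Delta n$. Draw a bijection $\sigma$ from rows to columns with probability $\prod_vA_{v\sigma(v)}/\operatorname{per}A$.

Let $a_v$, $a'_u$ and $\bar A$ be the row, column and overall averages of $A$. Define

$$M_{vu}=m\Pr[\sigma(v)=u],\qquad \iota^2=\operatorname{avg}_v(a_v-1)^2+\operatorname{avg}_u(a'_u-1)^2 .$$

We use the van der Waerden inequality, proved by Egorychev and Falikman [10, 11]: every doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m$. It gives $\operatorname{per}M\ge m!$.

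**Lemma 7.** The entries of $M$ lie in $[B^{-4},B^4]$, and the following hold.

(a) For $k\le2c_0$ distinct rows $v_i$ and distinct columns $u_i$,
$$\Big|m^k\Pr[\sigma(v_i)=u_i\text{ for all }i]-\prod_iM_{v_iu_i}\Big|\le C/m.$$

(b) $\operatorname{avg}_{v,u}(M_{vu}-A_{vu})^2\le C(\iota^2+1/m^2)$.

(c) $\ln(\operatorname{per}A/m!)\ge m(\bar A-1)-C(1+m\iota^2)$.

**Proof:** Exchanging the partners of two columns changes the weight of a bijection by a factor of at most $B^4$. This bounds the entries of $M$. The same bound holds in every square submatrix. Conditioning on some matched pairs leaves the weighted bijection of the remaining submatrix.

(a) Fix a row $v$, distinct columns $u,u'$, and a matching $\mathcal F$ of fewer than $2c_0$ pairs that avoids all three. We couple $\sigma$, conditioned on $\sigma(v)=u$, with $\sigma'$, conditioned on $\sigma'(v)=u'$.

The two remaining bipartite systems agree except for one *special* vertex in each, and these lie on the same side. Initially they are $u'$ for $\sigma$ and $u$ for $\sigma'$. In each step, reveal the partners of the two special vertices. The partners range over the same set, so they can be coupled to agree with probability at least $B^{-4}$.

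- If the partners agree, the remaining systems are identical. Stop and complete them identically.
- If they differ, the remaining systems again differ in one vertex. The partner just revealed in $\sigma'$ becomes special for $\sigma$, and vice versa.

Step $t$ is reached with probability at most $(1-B^{-4})^{t-1}$.

Suppose $\mathcal F\subseteq\sigma$ but $\mathcal F\not\subseteq\sigma'$. Then some pair of $\mathcal F$ was revealed in $\sigma$ during a step, so some vertex of $\mathcal F$ became special for $\sigma$. Consider the first step $t$ after which this is so. No pair of $\mathcal F$ has yet been revealed in $\sigma$ at that point.

For $t\le m/2$, given the earlier steps, step $t$ produces such a special vertex with probability at most $C/m$. Given that it does, $\mathcal F\subseteq\sigma$ has probability at most $(4B^4/m)^{|\mathcal F|}$. Going beyond step $m/2$ has exponentially small probability. Summing over $t$ and using symmetry, we get

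$$\big|\Pr[\mathcal F\subseteq\sigma\mid\sigma(v)=u]-\Pr[\mathcal F\subseteq\sigma\mid\sigma(v)=u']\big|\le Cm^{-|\mathcal F|-1}.$$

Now average over $u'$ with weights $\Pr[\sigma(v)=u']$. The excluded columns, those in $\mathcal F$, have total weight $O(1/m)$, and both probabilities are $O(m^{-|\mathcal F|})$. So the same bound holds with the second probability replaced by $\Pr[\mathcal F\subseteq\sigma]$. Induction on $k$ proves (a).

(b) For $v\ne v'$ and $u\ne u'$, the ratio $\Pr[\sigma(v)=u,\sigma(v')=u']/(A_{vu}A_{v'u'})$ is unchanged when $u$ and $u'$ are exchanged. By (a), the entrywise quotient $G=M/A$ therefore satisfies

$$|G_{vu}G_{v'u'}-G_{vu'}G_{v'u}|\le C/m.$$

This holds trivially when $v=v'$ or $u=u'$. Fixing $v',u'$ and taking logarithms gives vectors $x,y$ with

$$\ln(M_{vu}/A_{vu})=x_v+y_u+O(1/m).\tag{3}$$

Shift them so that $\operatorname{avg}x=\operatorname{avg}y$, and let $\gamma^2=\operatorname{avg}(M-A)^2$. Then

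$$\operatorname{avg}x^2+\operatorname{avg}y^2\le\operatorname{avg}(x_v+y_u)^2\le C(\gamma+1/m)^2.$$

All rows and columns of $M$ average to one. Hence

$$\begin{aligned}c\gamma^2&\le\operatorname{avg}\big[(M-A)\ln(M/A)\big]\\&\le\operatorname{avg}_vx_v(1-a_v)+\operatorname{avg}_uy_u(1-a'_u)+C\gamma/m\\&\le C\iota(\gamma+1/m)+C\gamma/m.\end{aligned}$$

This gives $\gamma\le C(\iota+1/m)$.

(c) By (3) and $\operatorname{per}M\ge m!$,

$$\ln(\operatorname{per}A/m!)\ge-m\operatorname{avg}(x_v+y_u)-C.$$

Using the margins of $M$, then (3), and then $\ln t\le t-1$, we have

$$\operatorname{avg}(x_v+y_u)=\operatorname{avg}\big[M_{vu}(x_v+y_u)\big]\le\operatorname{avg}\frac{M(M-A)}{A}+\frac Cm\le1-\bar A+B\gamma^2+\frac Cm.$$

Now apply (b). □

**Lemma 8.** Let $(I_v)$ be a family of between $n$ and $\Delta n$ sets of rows. Suppose each set has size at most $c_0$ and each row belongs to at most $C$ sets. Let $\Phi_v$ be a function of the restriction of a bijection to $I_v$. Put $N^2=\operatorname{avg}_v\mathbf E_\varphi\Phi_v(\varphi)^2$, where $\varphi$ is uniform. Then

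$$\mathbf E_\sigma\Big(\operatorname{avg}_v\Phi_v(\sigma)-\operatorname{avg}_v\mathbf E_\varphi\Big[\Phi_v(\varphi)\prod_{w\in I_v}A_{w\varphi(w)}\Big]\Big)^2\le CN^2(\iota^2+1/n).$$

**Proof:** Let $N_v^2=\mathbf E_\varphi\Phi_v^2$ and $\gamma_w^2=\operatorname{avg}_u(M_{wu}-A_{wu})^2$.

*Bias.* By Lemma 7(a), the restriction of $\sigma$ to $I_v$ has density $\prod_{w\in I_v}M_{w\varphi(w)}+O(1/n)$ relative to the uniform law. So term $v$ has bias at most $CN_v(1/n+\sum_{w\in I_v}\gamma_w)$. By Cauchy–Schwarz and Lemma 7(b), the total bias is at most $CN(\iota+1/n)$.

*Variance.* Terms $v$ and $v'$ always have covariance at most $CN_vN_{v'}$, and each $I_v$ meets at most $C$ other sets.

Suppose $I_v$ and $I_{v'}$ are disjoint. We compare the joint law of the two restrictions with the product of their marginals. Pairs of injections with disjoint images contribute at most $CN_vN_{v'}/n$ to the covariance, by Lemma 7(a). Every other pair $(\varphi,\varphi')$ satisfies $\varphi(w)=\varphi'(w')$ for some $w\in I_v$ and $w'\in I_{v'}$. For independent uniform injections, each such event has probability $1/m$, and each injection is still uniform given the event. By Cauchy–Schwarz, these pairs also contribute at most $CN_vN_{v'}/n$.

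The variance of the average is therefore at most $CN^2/n$. □

### 5.2 Relabeling One Type at a Time

**Theorem 9.** For every $r$-round $\epsilon$-uLDP protocol, every $p$, and every admissible $D$,

$$\mathrm{KL}(Q_p\,\|\,P_D)\le C\big(1+n\|p-f_r(D)\|^2\big).$$

**Proof:** By the definition of $\eta$, every transcript $Y$ satisfies

$$\frac{P_D(Y)}{Q_p(Y)}=\operatorname{avg}_\sigma\prod_v\eta_{\sigma(v)}(\sigma D_v).$$

Given $Y$, draw a relabeling $\sigma=(\sigma_1,\dots,\sigma_d)$ in order of type. Once $\sigma_{<j}$ is known, acyclicity determines the matrix

$$A^j_{vu}=\eta_u(\sigma D_v),\qquad v,u\in U_j.$$

Draw $\sigma_j$ as the weighted bijection of $A^j$. Call the resulting law $\nu$. Then

$$\frac{P_D(Y)}{Q_p(Y)}=\mathbf E_\nu\prod_j\frac{\operatorname{per}A^j}{n_j!}.$$

From now on, $\mathbf E$ averages over both $Y\sim Q_p$ and $\sigma\sim\nu$. Let $\iota_j$ be the quantity $\iota$ for $A^j$. Jensen's inequality and Lemma 7(c) give

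$$\mathrm{KL}(Q_p\|P_D)\le\sum_j\Big(n_j\,\big|\mathbf E[\bar A^j-1]\big|+C+Cn\,\mathbf E\iota_j^2\Big).\tag{4}$$

It suffices to bound both expectations by $C\delta^2$. We will use the following consequence of Lemma 7(a), applied to each type in turn:

(∗) For every $Y$, the restriction of $\sigma\sim\nu$ to at most $c_0$ ids has density at most $C$ relative to the uniform law.

*Step 1: a comparison.* Fix $j$, and let $g$ be a function on records of type $j$ that may depend on $Y$. For $v\in U_j$, let $S_v$ be the set of ids other than $v$ that are reachable from $v$. Let $\varphi$ be a uniform relabeling. For $0\le i<j$, define

$$X_i(g)=\operatorname{avg}_{v\in U_j}\mathbf E_\varphi\Big[g(\varphi D_v)\prod_{w\in S_v,\ \mathrm{type}(w)>i}\eta_{\varphi(w)}(\varphi D_w)\ \Big|\ \varphi=\sigma\text{ on types}\le i\Big].$$

Thus $X_{j-1}(g)=\operatorname{avg}_vg(\sigma D_v)$, while $X_0(g)$ does not depend on $\sigma$.

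Condition on $Y$ and $\sigma_{<i}$. Then $X_i(g)$ has the form $\operatorname{avg}_v\Phi_v(\sigma_i)$ with $I_v=S_v\cap U_i$. Moreover, $X_{i-1}(g)$ is exactly the quantity subtracted in Lemma 8 for the matrix $A^i$. Admissibility gives the required bound on overlaps. Hence

$$\mathbf E\big[(X_i(g)-X_{i-1}(g))^2\mid Y,\sigma_{<i}\big]\le CN_i^2(\iota_i^2+1/n),\tag{5}$$

where, by Lemma 4(a),

$$N_i^2\le C\operatorname{avg}_v\mathbf E_\varphi\big[g(\varphi D_v)^2\mid\varphi=\sigma\text{ on types}<i\big].$$

By (∗), $\mathbf EN_i^2\le C\max_z\mathbf E\,g(z)^2$.

*Step 2: rows.* Let $\bar\eta=\operatorname{avg}_{u\in U_j}\eta_u$. For fixed $z$, Lemma 4 shows that the variables $\eta_u(z)$ are bounded and uncorrelated, with mean one. Therefore

$$\mathbf E(\bar\eta(z)-1)^2\le C/n.\tag{6}$$

Row $v$ of $A^j$ has average $\bar\eta(\sigma D_v)$. By (∗), its mean squared distance from one is at most $C/n$.

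*Step 3: columns.* Column $u$ has average $X_{j-1}(\eta_u)$, and $X_0(\eta_u)=\operatorname{avg}_vm_{H(v)}(u)$. For $g=\eta_u$ we have $N_i\le C$. Combining Lemma 6, (5) and Step 2 gives

$$\mathbf E\iota_j^2\le C\delta^2+C\sum_{i<j}\mathbf E\iota_i^2.$$

By induction on $j$, $\mathbf E\iota_j^2\le C\delta^2$.

*Step 4: the overall average.* Take $g=\bar\eta-1$, so that $\bar A^j-1=X_{j-1}(g)$. The owners in $\varphi(S_v)$ are distinct and lie outside $U_j$. Lemma 4(b) therefore gives $\mathbf EX_0(g)=0$. By (5), (6) and Cauchy–Schwarz,

$$\mathbf E|X_i(g)-X_{i-1}(g)|\le C(\mathbf EN_i^2)^{1/2}(\mathbf E\iota_i^2+1/n)^{1/2}\le C\delta/\sqrt n\le C\delta^2.$$

Hence $|\mathbf E[\bar A^j-1]|\le C\delta^2$, and (4) is at most $Cn\delta^2$.

The bound is uniform in the public coins. It therefore also holds when the simulator draws the coins and includes them in the transcript. □

## 6. OPTIMALITY OF THE COLLECTION

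### 6.1 Universality

**Theorem 10.** For every $r$-round $\epsilon$-uLDP protocol there is a randomized map $\mathsf{Sim}$ such that, for all admissible $D$,

$$\mathrm{KL}\big(\mathsf{Sim}(\mathsf{VIEW}_r(D))\,\big\|\,P_D\big)\le C.$$

Consequently, suppose the protocol solves a task on every relabeling of $D$ with failure probability at most $\beta\in(0,1)$, and the set of correct answers is label-invariant. Then post-processing $\mathsf{VIEW}_r(D)$ solves the task with failure probability at most $C/\ln(1/\beta)$.

**Proof:** Let $p$ be the Euclidean projection of $\hat f$ onto the product of probability simplices, and sample from $Q_p$. Projection does not increase the distance to $f_r(D)$. So Lemma 3 gives $\mathbf E\|p-f_r(D)\|^2\le C/n$. Theorem 9 and the convexity of divergence prove the first claim.

For the second, apply the protocol's output rule to the simulated transcript. If this fails with probability $a$, data processing shows that the divergence is at least $a\ln(1/\beta)-\ln2$. □

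Since $\mathsf{VIEW}_r$ never uses more than $\ell$ rounds, any such task that is solvable with probability $1-o(1)$ is solvable with probability $1-o(1)$ in $\ell$ rounds.

### 6.2 Distinguishability and Instance Optimality

Let $\mathrm{err}_r(D,D')$ be the infimum, over $r$-round $\epsilon$-uLDP protocols and tests, of the sum of the two error probabilities for distinguishing $P_D$ from $P_{D'}$.

**Theorem 11.** For admissible $D,D'$ with $\lambda=n\|f_r(D)-f_r(D')\|^2$,

$$c\,e^{-C\lambda}\le\mathrm{err}_r(D,D')\le Ce^{-c\lambda}.$$

**Proof:** For the upper bound, choose the database whose frequency vector is nearer to $\hat f$, and apply Lemma 3.

For the lower bound, fix the coins and let $Q=Q_{f_r(D)}$. By Jensen's inequality and Theorem 9,

$$\sum_Y\sqrt{P_DP_{D'}}\ge\exp\Big(-\tfrac12\mathrm{KL}(Q\|P_D)-\tfrac12\mathrm{KL}(Q\|P_{D'})\Big)\ge e^{-C(1+\lambda)}.$$

The error sum of any test is at least $\sum_Y\min(P_D,P_{D'})$. By Cauchy–Schwarz, this is at least $\frac12\big(\sum_Y\sqrt{P_DP_{D'}}\big)^2$. □

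**Theorem 12.** Let $\mathcal D$ be a set of admissible databases that is closed under relabeling. Let $F:\mathcal D\to\mathbb R$ and $\alpha:\mathcal D\to[0,\infty)$ be label-invariant, and let $\beta\in(0,1)$. Suppose some $r$-round $\epsilon$-uLDP protocol estimates $F(D)$ within $\alpha(D)$ with probability at least $1-\beta$, for every $D\in\mathcal D$.

Then a function of the output of $\mathsf{VIEW}_r$ estimates $F(D)$ within the same $\alpha(D)$ with probability at least $1-C\beta^c$, for every $D\in\mathcal D$. The constants do not depend on $F$, $\alpha$, $\mathcal D$ or $r$.

**Proof:** Write the lower bound in Theorem 11 as $c_1e^{-C_1\lambda}$. If $2\beta\ge c_1$, the claim is trivial for large $C$. Otherwise, define $t>0$ by $c_1e^{-4C_1nt^2}=2\beta$.

Call $D'\in\mathcal D$ a *candidate* if $\|f_r(D')-\hat f\|<t$, and give it the interval $[F(D')-\alpha(D'),\,F(D')+\alpha(D')]$. Any two candidates have $\mathrm{err}_r>2\beta$. Their intervals must intersect, since otherwise the assumed protocol would distinguish them with error sum at most $2\beta$.

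Finitely many pairwise intersecting intervals have a common point. Output such a point, or $0$ if there is no candidate. The output is correct whenever the true database is a candidate. By Lemma 3, this fails with probability at most $Ce^{-cnt^2}=C(2\beta/c_1)^{c/(4C_1)}$. □

### 6.3 The Join Dichotomy

**Theorem 13.** Let $\mathsf J$ be a connected join with at least one atom and no repeated table. As $n\to\infty$, the minimax root mean squared error of $r$-round $\epsilon$-uLDP protocols for $\mathsf{COUNT}_{\mathsf J}$ on admissible databases is

$$\Theta(\sqrt n)\ \text{ if }r\ge\mathrm{depth}(\mathsf J),\qquad\Theta(n)\ \text{ if }r<\mathrm{depth}(\mathsf J).$$

The constants do not depend on $r$.

**Proof:** Lemma 2 gives the $O(\sqrt n)$ bound. Connectivity and bounded fan-in give $\mathsf{COUNT}_{\mathsf J}\le Cn$, so the constant answer $0$ has error $O(n)$.

For the lower bounds, suppose two admissible databases have $\lambda\le C$ and counts that differ by $g$. Rounding an estimate to the nearer count gives a test. By Theorem 11, every protocol then has root mean squared error at least $cg$ on some relabeling of one of the two.

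Let $K$ be the set of key variables. Build a database $D^K$ with one id per variable and one satisfying tuple per atom. Its fan-in is at most one. Compare the empty database with one containing $\lfloor\sqrt n\rfloor$ disjoint copies of $D^K$, padded with empty records. Here $\lambda\le C$ and $g\ge\lfloor\sqrt n\rfloor$, which proves the $\Omega(\sqrt n)$ bound.

Now let $r<\mathrm{depth}(\mathsf J)$. For $S\subseteq K$, obtain $D^S$ from $D^K$ by emptying the records outside $S$. Let $D^+$ and $D^-$ be the disjoint unions of the $D^S$ with $|K\setminus S|$ even and odd, respectively.

For each variable $x$, some key variable $y$ is at distance at least $r$ from $x$. Toggling the membership of $y$ in $S$ reverses the parity and preserves the $r$-view of $x$. Hence $D^+$ and $D^-$ have the same view counts.

Since $\mathsf J$ is connected, its count is additive over disjoint unions. Therefore

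$$\mathsf{COUNT}_{\mathsf J}(D^+)-\mathsf{COUNT}_{\mathsf J}(D^-)=\sum_{S\subseteq K}(-1)^{|K\setminus S|}\,\mathsf{COUNT}_{\mathsf J}(D^S).$$

By inclusion–exclusion, the right side counts the satisfying assignments in $D^K$ that map $K$ onto $K$. The identity is one such assignment. Taking $\lfloor cn\rfloor$ copies of $D^+$ and of $D^-$, padded with empty records, gives $\lambda=0$ and $g\ge\lfloor cn\rfloor$. □

## 7. EXTENSIONS AND DISCUSSION

### 7.1 Star Schemas and Global Queries

With private product references and private product attributes, the user–transaction–product join of [22, Section 8.2] has depth two. Every one-round uLDP solution therefore has error $\Omega(n)$, however many dummy tuples it sends. Two rounds and $O(1)$ bits per owner give error $O(\sqrt n)$. Each further level of a snowflake schema requires exactly one more round.

Theorem 11 also applies to global structure. Suppose each user holds only two distinct product ids, and products hold nothing. The users are then the edges of a directed multigraph on the products. All admissible databases of this form have the same view frequencies. So no number of rounds distinguishes random relabelings of any two of them with vanishing error, even if one is an expander and the other is a union of small components.

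### 7.2 Limitations

The constants grow with the schema, the attribute domains and $\Delta$, and we have not optimized their dependence on $\epsilon$. The divergence in Theorem 10 is bounded but need not be small. Theorems 10 and 12 are therefore informative only for small $\beta$. The post-processing in Theorem 12 need not be efficient. To hide which ids it references, a client may have to download all $O(n)$ bits of the earlier rounds.

Cyclic schemas, heavily referenced keys, tables of very different sizes and approximate privacy are outside our results.

## 8. RELATED WORK

**Joins and graph statistics under LDP.** The multi-service setting and the star-schema question come from [22]. Interaction in locally private subgraph counting is studied in [14, 9, 13, 4]. Those papers protect single edges and analyze particular counting problems. Chen et al. [3] prove a linear lower bound for counting distinct elements in the non-interactive local model, including under approximate privacy. Our simulation theorem requires pure privacy, but it treats all label-invariant tasks and all admissible databases at once.

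**Characterizations of the local model.** Kasiviswanathan et al. [17] relate LDP on independent samples to statistical queries, up to polynomial factors. Joseph et al. [15, 16] study full interactivity and separate numbers of rounds using pointer chasing. For independent samples, moduli of continuity characterize private estimation rates [20, 8], following Donoho and Liu [7]. Our passage from testing to estimation in Theorem 12 follows that tradition. Frequencies of out-neighborhoods also play a central role in property testing of bounded-degree digraphs [5].

**Permutation mixtures and permanents.** The closest analytic work is that of Han and Niles-Weed [12]. They bound the divergence between a random permutation of independent observations and its independent counterpart. Theorem 9 concerns several permutations, linked by foreign keys and observed through adaptively chosen channels. Combining matrix scaling with the van der Waerden inequality follows Linial, Samorodnitsky and Wigderson [18]. McCullagh [19] studies sharper asymptotics for permanents with moderate entries. The proof of Lemma 7(a) uses a disagreement coupling in the style of van den Berg [21].

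## 9. CONCLUSION

For acyclic foreign-key databases with bounded fan-in and comparable table sizes, view frequencies at resolution $1/\sqrt n$ determine which label-invariant facts pure LDP can reveal with high confidence. Independent services can collect these frequencies before any query is known. In this setting, query-independent collection extends beyond joins on the user id, and the depth of a join determines how many rounds it needs.
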